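# A Short Proof of the Convex Hull Theorem for Robust 0–1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 0–1 program whose objective coefficients are uncertain under a budget constraint can be modeled with inequalities $y_i+z\ge d_ix_i$, where $x$ is binary and $d,y,z$ are nonnegative. Atamtürk described the convex hull of this set by analyzing the optimal face of an arbitrary objective. We give a short constructive proof of his theorem. Every point satisfying his inequalities is written as an average of feasible points, which are read off the slopes of upper envelopes of $n+1$ lines. The same argument yields his extended formulation, and it extends to the case in which some of the $x_i$ are continuous.

**Key words.** Robust optimization – Convex hull – Polyhedra – Rounding

## 1. Introduction

Budget uncertainty, introduced for discrete optimization by Bertsimas and Sim [4], leads to compact mixed 0–1 programs whose linear programming (LP) relaxations are often weak. Atamtürk [1] strengthened these programs by finding the convex hull of the constraints that model robustness. His inequalities have since been applied to distributionally robust chance constraints [8]. We refer to [6, 9] for other strong formulations of robust 0–1 problems. The subject of this paper is the proof of the convex hull theorem.

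### 1.1. Problem description

Let $\mathcal F\subseteq\{0,1\}^n$ be nonempty, $a\in\mathbb R^n$, $b,d\in\mathbb R^n_+$ and $h\ge0$. The robust problem studied in [1] is

$$\min_{x\in\mathcal F}\Big\{a'x+\max_w\Big\{\sum_{i=1}^n d_iw_ix_i:\ \mathbf 1'w\le h,\ \mathbf 0\le w\le b\Big\}\Big\}.\tag{1}$$

Dualizing the inner problem turns (1) into

$$\text{(RP)}\qquad \min\{a'x+b'y+hz:\ x\in\mathcal F,\ (x,y,z)\in\mathcal R\},$$

where

$$\mathcal R=\{(x,y,z)\in\{0,1\}^n\times\mathbb R^{n+1}_+:\ y_i+z\ge d_ix_i,\ i\in[1,n]\}.\tag{2}$$

Given $T=\{i_1,\dots,i_m\}\subseteq[1,n]$, listed so that $d_{i_1}\le\dots\le d_{i_m}$, put $i_0=0$ and $d_0=0$, and consider the inequality

$$\sum_{\ell=1}^m(d_{i_\ell}-d_{i_{\ell-1}})x_{i_\ell}\le z+\sum_{i\in T}y_i.\tag{3}$$

For $T=\emptyset$ it reads $z\ge0$. The central polyhedral result of [1], Theorem 2 there, is that these inequalities and the bounds on $x$ and $y$ describe the convex hull of $\mathcal R$.

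### 1.2. Motivation and outline

The proof in [1] shows that each proper face lies on one of the listed hyperplanes. It fixes an objective, treats several sign patterns, and takes the largest optimal value of $z$. It then builds a set $T$ recursively from two predecessor maps and checks, by cases, that (3) is tight at every optimal solution.

We are not aware of another proof for $\mathcal R$. The restriction $y=\mathbf 0$ is the binary mixing set, for which (3) become the star, or mixing, inequalities [2, 7]. A proof by submodularity for that case is given in [10]. Related sets with general integer variables are treated in [12, 13].

Our proof starts from a point satisfying the inequalities and writes down a convex combination that represents it. A longest path recursion gives $n+1$ numbers, these define $n+1$ lines, and the slopes of their upper envelopes give the feasible points. No objective function, extreme point or duality argument is needed, and equal or zero values of $d_i$ require no special treatment.

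Two ingredients are borrowed. The recursion is the path computation that Atamtürk uses for separation and for his extended formulation [1, Sections 3.2–3.3]. Rounding all binary variables at one common threshold is the idea behind the Lovász extension [11], and it appears in convex hull proofs by dependent rounding [5] and by Zuckerberg's method [3, 15]. What we add is the choice of the continuous variables $y$ and $z$ from the envelopes.

Section 2 contains the whole proof. In Section 3 we deduce the extended formulation and, for completeness, prove the integrality gap result of [1]. Section 4 treats continuous variables, and Section 5 concludes.

### 1.3. Notation

We write $[i,j]$ for $\{i,\dots,j\}$, $s^+$ for $\max\{s,0\}$, and $\operatorname{conv}$ and $\operatorname{proj}$ for convex hull and projection. The variables are indexed so that $0=d_0\le d_1\le\dots\le d_n$. The *mean* of a function of $u$ is its integral over $0\le u\le1$.

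## 2. The convex hull of $\mathcal R$

**Theorem 1** (Atamtürk [1]). *For any $d\ge\mathbf 0$,*

$$\operatorname{conv}(\mathcal R)=\{(x,y,z)\in\mathbb R^{2n+1}:\ \mathbf 0\le x\le\mathbf 1,\ y\ge\mathbf 0,\ \text{and (3) for all }T\}.$$

*Proof.* Both inclusions use the inequalities

$$\nu_k+(d_j-d_k)x_j\le\nu_j+y_j.\tag{4}$$

Let $(x,y,z)\in\mathcal R$ and put $\nu_k=\min\{d_k,z\}$. Then (4) holds whenever $j\ge 1$ and $d_k\le d_j$. For $x_j=0$ this is because $\nu_k\le\nu_j$, and for $x_j=1$ because $\nu_k\le d_k$ and $d_j\le\nu_j+y_j$. Since $\nu_0=0$ and $\nu_{i_m}\le z$, summing (4) over the pairs $(k,j)=(i_{\ell-1},i_\ell)$ gives (3).

Conversely, let $(x,y,z)$ satisfy the bounds and (3). Define $\nu_0=0$ and

$$\nu_j=\max_{k\in[0,j-1]}\{\nu_k+(d_j-d_k)x_j\}-y_j,\qquad j\in[1,n].\tag{5}$$

Then (4) holds for all $k\le j$, the case $k=j$ being $y_j\ge0$. Unwinding (5) expresses $\nu_j$ as the left side of (3) minus $\sum_{i\in T}y_i$ for some $T$. Hence $\nu_j\le z$ for all $j\in[0,n]$.

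For $0\le u\le1$ let

$$H_j(u)=\max_{k\in[0,j]}\{\nu_k-d_ku\},$$

and let $Z_j(u)=d_k$ for the smallest maximizer $k$. Thus $H_j$ is piecewise linear with slope $-Z_j$. We have $0\le Z_j\le d_j$. Also $Z_j\le Z_n$, since the smallest maximizer for $H_n(u)$ either is the one for $H_j(u)$ or exceeds $j$. Therefore

$$X_j(u)=\begin{cases}1&\text{if }u<x_j,\\0&\text{otherwise,}\end{cases}\qquad Y_j(u)=\big(d_j-Z_j(u)\big)X_j(u),\qquad Z(u)=Z_n(u)$$

define a point of $\mathcal R$ for every $u$. The mean of $X_j$ is $x_j$, and

$$\int_0^1Z\,du=H_n(0)-H_n(1)\le z,\qquad\quad\int_0^1Y_j\,du=d_jx_j+H_j(x_j)-H_j(0)\le y_j.$$

The first inequality holds because $H_n(0)=\max_k\nu_k\le z$ and $H_n(1)\ge\nu_0=0$. The second holds because $d_jx_j+H_j(x_j)\le\nu_j+y_j$ by (4), and $H_j(0)\ge\nu_j$.

Adding nonnegative constants to $Y_j$ and $Z$ keeps the points in $\mathcal R$ and makes the mean of $(X,Y,Z)$ equal to $(x,y,z)$. These are step functions, so the mean is a finite convex combination of points of $\mathcal R$. □

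*Example.* Let $d=(2,4)$, $x=(\frac34,\frac12)$, $y=(\frac12,\frac12)$ and $z=\frac32$. Then $\nu=(0,1,\frac32)$, and $H_2$ is the upper envelope of $0$, $1-2u$ and $\frac32-4u$. On the four quarters of the unit interval, $(X;Y;Z)$ takes the values

$$(1,1;\,0,0;\,4),\qquad(1,1;\,0,2;\,2),\qquad(1,0;\,2,0;\,0),\qquad(0,0;\,0,0;\,0).$$

These points lie in $\mathcal R$ and their average is $(x,y,z)$.

## 3. Strong formulations

### 3.1. An extended formulation

In [1] a compact formulation is derived from the convex hull theorem by dualizing the separation problem. Up to the sign and normalization of $\nu$, it is

$$\mathcal Q=\left\{(x,y,z,\nu):\ \begin{array}{l}\mathbf 0\le x\le\mathbf 1,\quad y\ge\mathbf 0,\quad\nu_0=0,\\ \nu_j\le z\ \text{ for }j\in[0,n],\\ \text{(4) for }0\le k<j\le n\end{array}\right\}.$$

Here its correctness is already contained in the proof above.

**Corollary 1.** $\operatorname{conv}(\mathcal R)=\operatorname{proj}_{x,y,z}(\mathcal Q)$.

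*Proof.* The choice $\nu_k=\min\{d_k,z\}$ lifts each point of $\mathcal R$ to the convex set $\mathcal Q$. Conversely, the construction of $(X,Y,Z)$ and the estimates of the means use only the constraints of $\mathcal Q$. □

### 3.2. Incorporating the nominal problem

The result of [1] on integrality gaps, Theorems 4 and 6 there, is independent of Theorem 1 and already has a short proof. We give essentially that argument, with a direct computation in place of disjunctive programming.

Suppose that $\mathcal F$ is the set of binary points of $\mathcal F_{LP}=\{x:Ax\le t,\ \mathbf 0\le x\le\mathbf 1\}$. Let $\xi_{IP}(c)$ and $\xi_{LP}(c)$ be the minima of $c'x$ over $\mathcal F$ and over $\mathcal F_{LP}$. Atamtürk's formulation, whose size is polynomial in the size of $Ax\le t$, is

$$\text{(RP4)}\qquad\begin{aligned}\min\ \ &\sum_{k=0}^na'\omega^k+b'y+hz\\ \text{s.t.}\ \ &\mathbf 1'\lambda=1,\qquad z\ge\sum_{k=0}^nd_k\lambda_k,\\ &y_i\ge\sum_{k=0}^n(d_i-d_k)^+\omega^k_i,\qquad i\in[1,n],\\ &A\omega^k\le\lambda_kt,\quad\mathbf 0\le\omega^k\le\lambda_k\mathbf 1,\quad\omega^k\in\{0,1\}^n,\qquad k\in[0,n].\end{aligned}$$

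Denote its optimal value by $\xi_{IP}(\mathrm{RP4})$ and that of its LP relaxation by $\xi_{LP}(\mathrm{RP4})$. Put $c^k_i=a_i+b_i(d_i-d_k)^+$.

**Theorem 2** (Atamtürk [1]). *RP and RP4 have the same optimal value, and*

$$\xi_{IP}(\mathrm{RP4})=\min_{k\in[0,n]}\{hd_k+\xi_{IP}(c^k)\},\qquad\xi_{LP}(\mathrm{RP4})=\min_{k\in[0,n]}\{hd_k+\xi_{LP}(c^k)\}.\tag{6}$$

*In particular, if $\alpha\ge1$ and $\xi_{IP}(c^k)\le\alpha\,\xi_{LP}(c^k)$ for all $k$, then $\xi_{IP}(\mathrm{RP4})\le\alpha\,\xi_{LP}(\mathrm{RP4})$.*

*Proof.* Since $b,h\ge0$, a solution of the relaxation costs at least $\sum_k\big(hd_k\lambda_k+(c^k)'\omega^k\big)$, with equality for the smallest feasible $y$ and $z$. If $\lambda_k=0$, then $\omega^k=\mathbf 0$. If $\lambda_k>0$, then $\omega^k/\lambda_k\in\mathcal F_{LP}$. When $\omega^k$ is binary this point lies in $\mathcal F$, because then $\omega^k=\mathbf 0$ or $\lambda_k=1$. So, in each of the two problems, the cost is at least a convex combination of the terms in (6). Each term is attained with $\lambda$ a unit vector. This proves (6), and the last claim follows from $hd_k\le\alpha hd_k$.

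In RP, for fixed $x$ and $z$, it is optimal to take $y_i=(d_i-z)^+x_i$. The resulting cost is piecewise linear in $z\ge0$, has its breakpoints among the $d_k$, and is nondecreasing for $z\ge d_n$. Hence some $z=d_k$ is optimal, as observed in [1, 4], and the cost is then $hd_k+(c^k)'x$. Thus RP has the value given by the first formula in (6). □

If $\mathcal F_{LP}$ is integral, we may take $\alpha=1$, and the LP relaxation of RP4 is exact. In [1] the hypothesis is written as $1\le\xi_{IP}/\xi_{LP}\le\alpha$. To recover that form, consider an index $k$ attaining the second minimum in (6). If $\xi_{LP}(c^k)>0$, the argument above applies to this $k$. If $\xi_{LP}(c^k)<0$, the hypothesis forces $\xi_{IP}(c^k)=\xi_{LP}(c^k)$, and the two values in (6) coincide.

## 4. Robust mixed 0–1 programming

Let $(B,C)$ be a partition of $[1,n]$, let $C_1\subseteq C$, and define

$$\mathcal R_M=\left\{(x,y,z)\in\mathbb R^{2n+1}_+:\ \begin{array}{ll}y_i+z\ge d_ix_i,&i\in[1,n]\\x_i\in\{0,1\},&i\in B\\x_i\le1,&i\in C_1\end{array}\right\}.$$

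Call $T$ *admissible* if $|T|\le1$, or if $i_1\in B\cup C_1$ and $i_2,\dots,i_m\in B$. The following description is stated in [1, Section 4], where validity is proved and sufficiency is referred to the steps of the 0–1 case. We obtain it from the same envelopes.

**Theorem 3.** *The set $\operatorname{conv}(\mathcal R_M)$ is described by $x,y\ge\mathbf 0$, the bounds $x_i\le1$ for $i\in B\cup C_1$, and inequalities (3) for admissible $T$.*

*Proof.* For $|T|\le1$, (3) is a constraint of $\mathcal R_M$. For the other admissible sets, the summation in the proof of Theorem 1 needs only one new case of (4), namely $j\in C_1$ and $k=0$. It reads $d_jx_j\le\min\{d_j,z\}+y_j$, and it holds on $\mathcal R_M$.

Now let $(x,y,z)$ satisfy the stated inequalities, and suppose first that $C=C_1$. Put $\nu_0=0$, define $\nu_j$ by (5) for $j\in B$, and set $\nu_j=d_jx_j-y_j$ for $j\in C$. Unwinding produces only admissible sets, so $\nu_j\le z$. Define $H_j$, $Z_j$ and $Z$ as before, and likewise $X_j$ and $Y_j$ for $j\in B$. The earlier estimates of their means are unchanged. By induction $\nu_j\le d_j$ for all $j$, so $H_j(1)=0$ and $Z_j$ has mean $H_j(0)\ge\nu_j$.

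Let $j\in C$. If $d_j=0$, take $X_j\equiv x_j$ and $Y_j\equiv0$. Otherwise $0\le Z_j/d_j\le1$, and we let $X_j$ be a convex combination of $Z_j/d_j$ with the constant $0$ or the constant $1$, chosen to have mean $x_j$. Then $d_jX_j-Z_j$ does not change sign. Consequently $Y_j=(d_jX_j-Z_j)^+$ has mean

$$\big(d_jx_j-H_j(0)\big)^+\le(d_jx_j-\nu_j)^+=y_j,$$

and $Y_j+Z\ge Y_j+Z_j\ge d_jX_j$. Adding constants to $Y$ and $Z$ settles the case $C=C_1$.

In general, apply this case to the indices in $B\cup C_1$, obtaining $Z\ge0$ with mean $z$. For $j\in C\setminus C_1$ take $X_j=x_jZ/z$ if $z>0$, and $X_j\equiv x_j$ if $z=0$. Then $X_j$ has mean $x_j$, and $Y_j=(d_jX_j-Z)^+$ has mean $(d_jx_j-z)^+\le y_j$. Adding a constant to each such $Y_j$ completes the representation. □

## 5. Conclusion

The convex hull theorem for robust 0–1 programming follows from one recursion and two integrals. The numbers that certify inequalities (3) for a given point also determine an explicit convex combination representing it. The construction thus proves the description in the original variables and the extended formulation together, and with a small change it covers continuous variables.

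## References

1. Atamtürk, A.: Strong formulations of robust mixed 0–1 programming. Mathematical Programming **108**, 235–250 (2006)
2. Atamtürk, A., Nemhauser, G.L., Savelsbergh, M.W.P.: The mixed vertex packing problem. Mathematical Programming **89**, 35–53 (2000)
3. Bärmann, A., Schneider, O.: Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267 (2021)
4. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Mathematical Programming **98**, 49–71 (2003)
5. Bertsimas, D., Teo, C., Vohra, R.: On dependent randomized rounding algorithms. Operations Research Letters **24**, 105–114 (1999)
6. Büsing, C., Gersing, T., Koster, A.M.C.A.: A branch and bound algorithm for robust binary optimization with budget uncertainty. Mathematical Programming Computation **15**, 269–326 (2023)
7. Günlük, O., Pochet, Y.: Mixing mixed-integer inequalities. Mathematical Programming **90**, 429–457 (2001)
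8. Ho-Nguyen, N., Kılınç-Karzan, F., Küçükyavuz, S., Lee, D.: Distributionally robust chance-constrained programs with right-hand side uncertainty under Wasserstein ambiguity. arXiv:2003.12685 (2020)
9. Joung, S., Park, S.: Robust mixed 0-1 programming and submodularity. INFORMS Journal on Optimization **3**, 183–199 (2021)
10. Kılınç-Karzan, F., Küçükyavuz, S., Lee, D.: Joint chance-constrained programs and the intersection of mixing sets through a submodularity lens. Mathematical Programming **195**, 283–326 (2022)
11. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art, pp. 235–257. Springer, Berlin (1983)
12. Miller, A., Wolsey, L.A.: Tight formulations for some simple mixed integer programs and convex objective integer programs. Mathematical Programming **98**, 73–88 (2003)
13. Van Vyve, M.: The continuous mixing polyhedron. Mathematics of Operations Research **30**, 441–452 (2005)
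14. Zuckerberg, M.: A set theoretic approach to lifting procedures for 0,1 integer programming. Ph.D. thesis, Columbia University (2004)
15. Zuckerberg, M.: Geometric proofs for convex hull defining formulations. Operations Research Letters **44**, 625–629 (2016). The method originates in [14].
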